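# A short proof of consistency for the difference distance estimate of a high dimensional change point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drikvandi and Modarres (2025) locate a change point in high dimensional data by maximising the column averages of a difference distance matrix. We derive their consistency theorem from one finite sample inequality, obtained by applying the reverse triangle inequality twice. The inequality holds for any distance function and any sample size, and bounds the probability of missing the exact change point. The proof is self-contained and uses no limit theorem. The original hypotheses, read literally, do not imply the theorem. We give the corrections and a counterexample to justify each, and we show that the condition added in the Euclidean case is necessary and sufficient when each segment has at least three observations.

Keywords: *Consistency; Difference distance matrix; Distance concentration; HDLSS data; High dimensional change point.*

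## 1. Introduction

In high dimension, low sample size (HDLSS) data, the number of observations $n$ stays fixed while the dimension $p$ grows. A change point can still be located exactly, because rescaled distances between observations concentrate near constants when the variables are weakly dependent (Hall et al., 2005; Ahn et al., 2007).

One way to exploit this is the mean absolute difference of distances, used by Pal et al. (2016) for classification. Sarkar and Ghosh (2020, Lemma 3) showed that it approaches its noiseless counterpart when distances concentrate, and they gave signal-to-noise conditions for perfect clustering. Dawn et al. (2021) applied such clustering to change points. Ghoshal et al. (2025) proved exact localisation for a different estimate, based on averages of pairwise distances.

Drikvandi and Modarres (2025), henceforth DM, take successive differences of the same dissimilarity. Their main guarantee is their Theorem 4, the consistency of the resulting estimate, on which their testing and multiple change point results build. To our knowledge theirs is the only previous proof. It appeals to a law of large numbers for the distances, passes to limits case by case for the dissimilarities and then for their differences, and ends with a continuity argument for the arg max. Growing $n$ is treated by a further law of large numbers.

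We keep the idea of comparing with a noiseless matrix, which is in Sarkar and Ghosh (2020) and in DM. Our contributions are as follows.

i) We replace the chain of limits by one inequality (Theorem 1). An identity for binary labels removes the case analysis, and the same inequality covers growing $n$.

ii) We prove the required concentration of distances instead of quoting it. One elementary bound handles both distance functions and gives the consistency theorem (Theorem 2).

iii) We show that the theorem is false as literally stated. It needs a condition on inner products in the Euclidean case, the standard form of the Lindeberg condition in the univariate case, and a non-vanishing signal. Theorem 3 and Section 4 justify these corrections.

Statement numbers and assumptions attributed to DM refer to their manuscript and its supplement. We write $\|\cdot\|_2$ for the Euclidean norm, $I(\cdot)$ for an indicator and $\mathbf 1_p$ for the vector of ones. For a random variable $Z$ we put $\|Z\|_{L^2}=(EZ^2)^{1/2}$ and $\mathrm{sd}(Z)=\|Z-EZ\|_{L^2}$. Limits are taken as $p\to\infty$.

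## 2. Methodology

Let $n\ge3$ and $2\le\tau_0\le n$, and label the observations by $g_i=I(i\ge\tau_0)$. Let $X_1,\dots,X_n$ be independent vectors in $\mathbb R^p$, where $X_i$ has distribution $F_{g_i}$. The distributions $F_0,F_1$ may depend on $p$. Their means are $\mu_0,\mu_1$ and their covariance matrices are $\Sigma_0,\Sigma_1$.

Given distances $\rho_{il}$ between $X_i$ and $X_l$, set $d_{ii}=0$ and

$$d_{ij}=\frac1{n-2}\sum_{l\ne i,j}|\rho_{il}-\rho_{jl}|,\qquad i\ne j. \tag{1}$$

The difference distance matrix and its column averages are

$$\Delta_{i1}=0,\qquad \Delta_{ij}=|d_{ij}-d_{i,j-1}|\quad(j\ge2),\qquad \bar\Delta_j=\frac1n\sum_{i=1}^n\Delta_{ij}. \tag{2}$$

The estimate $\hat\tau$ is a maximiser of $\bar\Delta_j$. If all column averages are equal, no change point is reported, and we count this as $\hat\tau\ne\tau_0$.

We compare the distances with three nonnegative reference values: $r_{00}$ before the change, $r_{11}$ after it, and $r_{01}=r_{10}$ across it. The noise level and the signal are

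$$\delta=\max_{i\ne l}\|\rho_{il}-r_{g_ig_l}\|_{L^2},\qquad 
\kappa=\frac{(\tau_0-2)\,|r_{01}-r_{00}|+(n-\tau_0)\,|r_{01}-r_{11}|}{n-2}. \tag{3}$$

DM analyse two distance functions.

*Modified Euclidean distance.* Here $\rho_{il}=p^{-1/2}\|X_i-X_l\|_2$. We take

$$r_{ab}^2=p^{-1}\big(\mathrm{tr}\,\Sigma_a+\mathrm{tr}\,\Sigma_b+\|\mu_a-\mu_b\|_2^2\big),$$

so that $r_{g_ig_l}^2=E\rho_{il}^2$ for $i\ne l$.

*Univariate distance.* Put

$$\bar X_i=p^{-1}\sum_kX_{ik},\qquad Q_{ik}=(X_{ik}-\bar X_i)^2,\qquad S_i^2=p^{-1}\sum_kQ_{ik}.$$

Then $\rho_{il}=\|Y_i-Y_l\|_2$ with $Y_i=(\bar X_i,S_i)$. We take $r_{ab}=\|\theta_a-\theta_b\|_2$, where $\theta_{g_i}=\big(E\bar X_i,\sqrt{ES_i^2}\big)$.

In the univariate case, $\kappa=\|\theta_0-\theta_1\|_2$ is the quantity $\kappa_{\tau_0}$ of DM. In the Euclidean case, $\kappa$ converges to their $\kappa_{\tau_0}$ under (A2) below, reading $n$ for $N$ and $\lambda$ for $\lambda^2$ in their formula.

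## 3. Asymptotic results

Our first result needs no assumption on the distance function or on the dependence among variables. The three theorems of this section are proved in Appendix A.

**Theorem 1.** *For any distances and reference values, and for every $j$,*

$$\big\|\bar\Delta_j-\kappa I(j=\tau_0)\big\|_{L^2}\le4\delta .$$

*Consequently $M=\max_j|\bar\Delta_j-\kappa I(j=\tau_0)|$ satisfies $EM^2\le16n\delta^2$, and if $\kappa>0$ then*

$$P(\hat\tau\ne\tau_0)\le \frac{64\,n\,\delta^2}{\kappa^2}.$$

It remains to give conditions under which $\delta\to0$. For the modified Euclidean distance we assume the following for all $i$.

(A1) $EX_{ik}^4$ is bounded uniformly in $k$ and $p$.

(A2) $p^{-1}\mathrm{tr}\,\Sigma_0$, $p^{-1}\mathrm{tr}\,\Sigma_1$ and $p^{-1}\|\mu_0-\mu_1\|_2^2$ converge.

(A3) $\sum_{k\ne k'}\mathrm{Cov}(X_{ik}^2,X_{ik'}^2)=o(p^2)$.

(A4) $\mathrm{Var}(X_i^TX_l)=o(p^2)$ for $l\ne i$.

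For the univariate distance, write $Z_{ik}=Q_{ik}-EQ_{ik}$ and $A_i=\sum_kEZ_{ik}^2$, and assume the following for all $i$.

(B1) $EX_{ik}^2$ is bounded uniformly in $k$ and $p$.

(B2) $EQ_{ik}$ is bounded uniformly in $k$ and $p$.

(B3) $A_i<\infty$, and $\sum_kE\{Z_{ik}^2\,I(|Z_{ik}|>\epsilon\sqrt{A_i})\}=o(A_i)$ for each $\epsilon>0$.

(B4) $\sum_{k\ne k'}\mathrm{Cov}(X_{ik},X_{ik'})$ and $\sum_{k\ne k'}\mathrm{Cov}(Q_{ik},Q_{ik'})$ are $o(p^2)$.

Apart from (A4), these assumptions come from DM. They describe (B3) as the usual Lindeberg condition but print its threshold without the square root; we use the usual form. They also impose a Lindeberg condition on the $X_{ik}$, which we do not need. The next result is their Theorem 4 with its hypotheses corrected.

**Theorem 2.** *Fix $n$ and $\tau_0$. Assume (A1)–(A4) for the modified Euclidean distance, or (B1)–(B4) for the univariate distance. Then $\delta\to0$ and $\kappa=O(1)$. Moreover:*

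*(a) $\bar\Delta_{\tau_0}=\kappa+o_P(1)$, and $\bar\Delta_j=o_P(1)$ for $j\ne\tau_0$.*

*(b) If $\liminf\kappa>0$, or more generally if $\delta/\kappa\to0$, then $P(\hat\tau=\tau_0)\to1$.*

**Remark.** The constant in the first inequality of Theorem 1 does not depend on $n$. Hence $M=o_P(1)$ whenever $n\delta^2\to0$. This gives Theorem 5 of DM along such sequences, and also when $p\to\infty$ before $n\to\infty$. Example 2 shows that some link between $n$ and $\delta$ is needed.

The following theorem shows that, away from the ends of the sequence, (A4) excludes only cases in which the original conclusion is false.

**Theorem 3.** *Fix $n$ and $\tau_0$, use the modified Euclidean distance, and assume (A1)–(A3). Consider the statements:*

*(i) $\mathrm{tr}(\Sigma_a^2)=o(p^2)$ for $a=0,1$;*

*(ii) Assumption (A4) holds;*

*(iii) conclusion (a) of Theorem 2 holds.*

*Then (i) implies (ii), and (ii) implies (iii). If each segment has at least three observations, all three are equivalent.*

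Statement (i) is a sphericity condition of the kind used by Ahn et al. (2007). It holds whenever $\mathrm{Cov}(X_{ik},X_{ik'})\to0$ uniformly as $|k-k'|\to\infty$. It therefore covers independent variables, $\rho$-mixing variables and the autoregressive model simulated by DM.

## 4. Counterexamples

The first two examples use the modified Euclidean distance and $X_i=\xi_i\mathbf 1_p$, with independent $\xi_i\in\{-1,1\}$. Assumptions (A1) and (A3) hold because $X_{ik}^2=1$. Since the $\xi_i$ take only two values, (1) and (2) give

$$\rho_{ij}=d_{ij}=|\xi_i-\xi_j|,\qquad \bar\Delta_j=|\xi_j-\xi_{j-1}|\quad(j\ge2).$$

**Example 1: (A1)–(A3) do not suffice.** Let $\tau_0\ge3$. Take $\xi_i=1$ for $i<\tau_0$ and fair signs for $i\ge\tau_0$. Then (A2) holds, $r_{00}=0$ and $r_{01}=r_{11}=\sqrt2$, so $\kappa$ is a positive constant. For every $p$, however, $\bar\Delta_{\tau_0}=0$ with probability $1/2$, and on that event $\hat\tau\ne\tau_0$. Both conclusions of Theorem 2 fail. Ghoshal et al. (2026, Remark L.13) give a related example in which a different covariance condition fails to make distances concentrate.

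**Example 2: growing $n$ needs a restriction.** Let $n=2m\to\infty$ with $p$, at any rate, and let $\tau_0=m+1$. Take $P(\xi_i=-1)=1/m$ for $i\le m$, and $\xi_i=-1$ for $i>m$. Then (A1)–(A4) hold and $\kappa\to2$. With probability tending to $1-e^{-1}$, the signs $\xi_1,\dots,\xi_m$ are not all equal. In that case $\bar\Delta_j=2$ for some $j\ne\tau_0$.

**Example 3: the square root in (B3) is needed.** Let the coordinates be independent, equal to $\pm\sqrt p$ with probability $c/(2p)$ each, and zero otherwise. Take $c=1$ before the change and $c=2$ from the change onwards. Then (B1), (B2) and the first half of (B4) hold, and $\kappa\to\sqrt2-1$ for the univariate distance.

Expanding gives $E(X_{ik}^2\bar X_i^2)=O(p^{-1})$ and $E\bar X_i^4=O(p^{-2})$, so $\|Q_{ik}-X_{ik}^2\|_{L^2}=O(p^{-1/2})$. Since $\mathrm{Var}(X_{ik}^2)=cp-c^2$, both $A_i$ and $\mathrm{Var}(\sum_kQ_{ik})$ equal $cp^2+o(p^2)$. This gives the second half of (B4).

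The thresholds printed by DM are $\epsilon cp$ for $|X_{ik}|\le\sqrt p$ and $\epsilon A_i$ for $|Z_{ik}|\le4p$. Neither is exceeded for large $p$, so their printed condition holds. Yet $X_{\tau_0-1}=X_{\tau_0}=0$ with probability tending to $e^{-3}$, and then $\bar\Delta_{\tau_0}=0$ and $\hat\tau\ne\tau_0$.

**Example 4: $F_0\ne F_1$ is not enough signal.** The distributions $F_0=N(0,I_p)$ and $F_1=N((1,0,\dots,0)^T,I_p)$ satisfy (A1)–(A4). Moving $\tau_0$ by one alters the law of a single entry of the data matrix. The total variation distance between the two joint laws is thus a constant smaller than one, and no estimate is consistent under both.

**Example 5: the normal limit for the test statistic.** This example concerns Theorem 7 of DM, which is not needed for consistency. For $2\le t\le n$, let $T(t)$ and $W(t)$ be the averages of $(d_{ij}-d_{ij'})^2$ and $\rho_{ij}^2+\rho_{ij'}^2$, respectively, over all $i$ and all $j<t\le j'$. For the modified Euclidean distance, that theorem asserts that

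$$T_{\rm sd}(t)=\frac{T(t)-EW(t)}{\mathrm{sd}(W(t))},$$

evaluated at $t=\hat\tau$, tends to $N(0,1)$ when there is no change and $n,p\to\infty$.

Take all $X_i\sim N(0,I_p)$ and $\log n=o(p)$. For $i\ne l$ we have $\rho_{il}^2\sim2\chi_p^2/p$. Hence $EW(t)=4(1-1/n)>2$ and $\mathrm{sd}(W(t))\le\sqrt{32/p}$. By Chernoff's bound and a union bound, $\max_{i\ne l}|\rho_{il}-\sqrt2|\le1/2$ with probability tending to one. On this event every $d_{ij}$ lies in $[0,1]$, so $T(t)\le1$ and $T_{\rm sd}(t)\le-\sqrt{p/32}$ for all $t$. Thus $T_{\rm sd}(\hat\tau)\to-\infty$ in probability, and the asserted limit is false.

## 5. Concluding remarks

The map from distances to column averages multiplies errors by at most four, and it sends noiseless distances to a single spike at the change point. Consistency follows from these two facts. For any other distance function one only has to bound $\delta$ and evaluate $\kappa$. We have not treated multiple change points or found the correct null distribution of the test statistic.

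## Appendix A: Technical proofs

Appendices A.1 and A.2 contain the whole proof of consistency.

### Appendix A.1: Proof of Theorem 1

The reverse triangle inequality gives, for random variables $U,V$ and constants $u,v$,

$$\big\|\,|U-V|-|u-v|\,\big\|_{L^2}\le\|U-u\|_{L^2}+\|V-v\|_{L^2}. \tag{A.1}$$

Replacing each distance in (1) by its reference value yields $\kappa|g_i-g_j|$. Indeed, every term vanishes if $g_i=g_j$, and otherwise the sum has $\tau_0-2$ terms $|r_{01}-r_{00}|$ and $n-\tau_0$ terms $|r_{01}-r_{11}|$. Applying (A.1) to each term and averaging gives

$$\big\|d_{ij}-\kappa|g_i-g_j|\big\|_{L^2}\le2\delta,$$

which also holds trivially for $i=j$. Because the labels are binary, for $j\ge2$,

$$\big||g_i-g_j|-|g_i-g_{j-1}|\big|=|g_j-g_{j-1}|=I(j=\tau_0).$$

A second application of (A.1), now to (2), gives $\|\Delta_{ij}-\kappa I(j=\tau_0)\|_{L^2}\le4\delta$. This too is trivial for $j=1$. Averaging over $i$ proves the first claim, and summing squares over $j$ gives $EM^2\le16n\delta^2$.

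If $M<\kappa/2$, then $\bar\Delta_{\tau_0}$ is the only column average above $\kappa/2$, so $\hat\tau=\tau_0$. By Markov's inequality, $P(M\ge\kappa/2)\le64n\delta^2/\kappa^2$. ∎

### Appendix A.2: Proof of Theorem 2

We have $\kappa\le\max_{a,b}r_{ab}=O(1)$, by (A2) or by (B1)–(B2). By Theorem 1 it suffices to show that $\delta\to0$. Since $(\sqrt u-\sqrt v)^2\le|u-v|$ for $u,v\ge0$, every integrable $V\ge0$ satisfies

$$E\big(\sqrt V-\sqrt{EV}\big)^2\le E|V-EV|\le\mathrm{sd}(V). \tag{A.2}$$

*Modified Euclidean distance.* For $i\ne l$,

$$p\rho_{il}^2=\|X_i\|_2^2+\|X_l\|_2^2-2X_i^TX_l.$$

Each term on the right has standard deviation $o(p)$: the first two by (A1) and (A3), and the last by (A4). So $\mathrm{sd}(\rho_{il}^2)\to0$, and (A.2) with $V=\rho_{il}^2$ gives $\delta\to0$.

*Univariate distance.* The triangle inequality and (A.2) give

$$|\rho_{il}-r_{g_ig_l}|\le\|Y_i-\theta_{g_i}\|_2+\|Y_l-\theta_{g_l}\|_2,\qquad 
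E\|Y_i-\theta_{g_i}\|_2^2\le\mathrm{Var}(\bar X_i)+\mathrm{sd}(S_i^2).$$

By (B1) and (B4), $\mathrm{Var}(\bar X_i)\to0$ and $\mathrm{Var}(S_i^2)=A_i/p^2+o(1)$. By (B2), $E|Z_{ik}|\le C$ for some constant $C$. Splitting each $EZ_{ik}^2$ at the threshold in (B3), we obtain

$$A_i\le\epsilon\sqrt{A_i}\,Cp+o(A_i).$$

Thus $\limsup\sqrt{A_i}/p\le C\epsilon$ for every $\epsilon>0$. Hence $A_i=o(p^2)$ and $\delta\to0$. ∎

### Appendix A.3: Proof of Theorem 3

For $i\ne l$ with labels $a,b$, independence gives

$$\mathrm{Var}(X_i^TX_l)=\mathrm{tr}(\Sigma_a\Sigma_b)+\mu_a^T\Sigma_b\mu_a+\mu_b^T\Sigma_a\mu_b .$$

Under (i), both covariance matrices have Frobenius norm $o(p)$. By (A1), both means have squared norm $O(p)$. Each term is therefore $o(p^2)$ by the Cauchy–Schwarz inequality, which proves (ii). Theorem 2 shows that (ii) implies (iii).

Now assume (iii), and take indices $j-1,j,j+1$ with the same label $a$. Then $j\ne\tau_0$ and $\Delta_{jj}=d_{j-1,j}$, so

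$$|\rho_{j-1,j+1}-\rho_{j,j+1}|\le(n-2)\,d_{j-1,j}\le n(n-2)\,\bar\Delta_j=o_P(1).$$

The distances are $O_P(1)$, so their squares also differ by $o_P(1)$. With $U=p^{-1}(X_{j-1}-X_j)^TX_{j+1}$, this difference is

$$\rho_{j-1,j+1}^2-\rho_{j,j+1}^2=p^{-1}\big(\|X_{j-1}\|_2^2-\|X_j\|_2^2\big)-2U .$$

The first term on the right has mean zero and, by (A1) and (A3), variance $o(1)$. Hence $U=o_P(1)$. By independence and (A1),

$$EU^4\le p^{-4}\,E\|X_{j-1}-X_j\|_2^4\;E\|X_{j+1}\|_2^4=O(1).$$

So $U^2$ is uniformly integrable and $EU^2\to0$. Since

$$EU^2=2p^{-2}\big\{\mathrm{tr}(\Sigma_a^2)+\mu_a^T\Sigma_a\mu_a\big\}\ge2p^{-2}\,\mathrm{tr}(\Sigma_a^2),$$

applying this argument to each segment proves (i). ∎
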